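# An elementary proof of the second order sufficient condition for optimal control of the obstacle problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kunisch and D. Wachsmuth proved quadratic growth at stationary points of optimal control problems for the obstacle problem. Their hypotheses are coercivity of the second derivative of the control cost, positivity of the second derivative of the objective on critical directions, and sign conditions on the adjoint state and on one multiplier. We give a short, self-contained proof of this theorem. A single truncated test function takes the place of the $L^\infty$- and $H^2$-theory of the obstacle problem, and Mignot's differentiability theorem is not needed. Provided that the adjoint state is bounded from below, as it is in the original setting, the proof applies on bounded open sets in every dimension and to coercive operators with bounded measurable coefficients and nonnegative zero order term.

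**Mathematics Subject Classification.** 49K20, 49J40, 47J20.

**Keywords and phrases.** Obstacle problem, optimal control, sufficient optimality conditions, quadratic growth.

## 1. Introduction and problem statement

The subject of this note is the problem

$$\begin{cases}\min\ J(y,u)=g(y)+j(u)\quad\text{over } u\in L^2(\Omega),\ y\in K,\\ \text{subject to } a(y,\phi-y)\ge (u,\phi-y)\quad\text{for all }\phi\in K,\end{cases}\tag{P}$$

where $K=\{v\in H_0^1(\Omega): v\le\psi\}$ and $a(y,\phi)=\langle Ay,\phi\rangle$ is the coercive, possibly nonsymmetric, form of a second order elliptic operator $A$. We write $(\cdot,\cdot)$ for the scalar product of $L^2(\Omega)$ and $\langle\cdot,\cdot\rangle$ for the pairing of $H^{-1}(\Omega)$ with $H_0^1(\Omega)$. Inequalities between functions hold almost everywhere. If $y(u)\in K$ is the state belonging to $u$ and $\lambda(u):=u-Ay(u)\in H^{-1}(\Omega)$, the variational inequality reads

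$$\langle\lambda(u),\phi-y(u)\rangle\le0\quad\text{for all }\phi\in K.\tag{1.1}$$

Kunisch and D. Wachsmuth [7], Theorem 2.12, established a second order sufficient optimality condition for (P). We give a simpler proof of this result. The parts of [7] on regularization and Newton's method are not considered here.

Earlier, Mignot [8] had identified a case in which (P) is convex. Ahmad Ali, Deckelnick and Hinze [1] later gave a criterion for global optimality for tracking functionals. The closest subsequent work is that of Christof and G. Wachsmuth [3], Theorem 3.3. For $A=-\Delta$ and a quadratic control cost it combines the conditions of [1] and [7], and it admits control constraints. The proofs of local quadratic growth in [7] and [3] both rest on three results about the obstacle problem:

1. Lipschitz continuity of $u\mapsto y(u)$ from $L^2(\Omega)$ to $L^\infty(\Omega)$ in dimension at most three, obtained by Stampacchia's iteration. It locates the contact set of a perturbed state.
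2. $H^2$-regularity of the states. It makes $\lambda(u)$ a function that vanishes off the contact set.
3. Mignot's theorem [8], based on the polyhedricity of $K$. It gives strong convergence of difference quotients in $H_0^1(\Omega)$.

We use none of them. The first two serve to show that the linear part of the increment of $J$ is nonnegative near the stationary control $u^*$. A lower bound of order $o(\|u-u^*\|_{L^2}^2)$ is enough, and it follows by inserting the function

$$\phi=\min(y(u),\,y^*+\delta)-\varepsilon p^*$$

into (1.1). Here $y^*=y(u^*)$, $p^*$ is the adjoint state, and $\delta,\varepsilon>0$ are fixed. This is Lemma 2.4, the step that we believe to be new. The third result is unnecessary because weak convergence of the difference quotients suffices (Lemma 2.5), and this follows from their monotonicity (Lemma 2.1). From [7] we retain the expression of the linear part through the multipliers and the customary argument by contradiction.

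### Standing assumptions

The following hypotheses are in force throughout. They are implied by those of [7].

(i) $\Omega\subset\mathbb R^n$, $n\ge1$, is open and bounded.

(ii) The form $a$ is given by
$$a(y,\phi)=\int_\Omega\Big(\sum_{i,l=1}^n a_{il}\,\partial_ly\,\partial_i\phi+\sum_{l=1}^n a_l\,\partial_ly\,\phi+a_0\,y\,\phi\Big)\,\mathrm dx$$
with coefficients in $L^\infty(\Omega)$ and $a_0\ge0$. There is $\nu>0$ with $a(v,v)\ge\nu\|v\|_{H_0^1}^2$ for all $v\in H_0^1(\Omega)$.

(iii) $\psi\in H_0^1(\Omega)$.

(iv) The functional $g$ is of class $C^1$ on $L^2(\Omega)$, and its restriction to $H_0^1(\Omega)$ is of class $C^2$. The functional $j$ is of class $C^2$ on $L^2(\Omega)$.

Beyond basic functional analysis, the proof uses three textbook facts, see [5, 6].

- By the Lions–Stampacchia theorem, the variational inequality in (P) has exactly one solution for each $u\in L^2(\Omega)$.
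- The embeddings $H_0^1(\Omega)\hookrightarrow L^2(\Omega)\hookrightarrow H^{-1}(\Omega)$ are compact.
- For $w\in H_0^1(\Omega)$ and a constant $\delta\ge0$, the function $v=(w-\delta)^+:=\max(w-\delta,0)$ belongs to $H_0^1(\Omega)$, and $\nabla v=\chi_{\{w>\delta\}}\nabla w$.

The last fact gives

$$a(w,v)=a(v,v)+\delta\int_\Omega a_0v\,\mathrm dx\ \ge\ \nu\|v\|^2_{H_0^1}\qquad\text{for }v=(w-\delta)^+.\tag{1.2}$$

## 2. Optimality conditions

The second order condition involves the directional derivative of the state, so we begin with its existence. The concavity used for this purpose is classical, *cf.* [8]. The idea of deducing differentiability from it is taken from [2] and [4], Section 4.

**Lemma 2.1.** *For $u,h\in L^2(\Omega)$ the quotients $q_t=(y(u+th)-y(u))/t$ converge weakly in $H_0^1(\Omega)$ as $t\searrow0$. Denote the limit by $y'(u;h)$. If $0<\rho_k\to0$ and $h_k\rightharpoonup h$ in $L^2(\Omega)$, then*

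$$\frac{y(u+\rho_kh_k)-y(u)}{\rho_k}\rightharpoonup y'(u;h)\quad\text{in }H_0^1(\Omega).\tag{2.1}$$

*Proof.* Let $y_i=y(u_i)$ with $u_0,u_1\in L^2(\Omega)$. Testing the inequality for each state with the other state and adding gives

$$\nu\|y_1-y_0\|_{H_0^1}\le\|u_1-u_0\|_{H^{-1}}.\tag{2.2}$$

For $\theta\in[0,1]$ set $\bar u=(1-\theta)u_0+\theta u_1$, $\bar y=(1-\theta)y_0+\theta y_1$ and $e=(\bar y-y(\bar u))^+$. The functions $y_i-e$ and $y(\bar u)+e=\max(y(\bar u),\bar y)$ lie in $K$. Hence $a(y_i,e)\le(u_i,e)$ for $i=0,1$, and
$$a(\bar y,e)\le(\bar u,e)\le a(y(\bar u),e).$$
By (1.2) with $\delta=0$ we get $e=0$. Thus $u\mapsto y(u)$ is pointwise concave, and so $q_s\ge q_t$ for $0<s<t$.

By (2.2) the family $q_t$ is bounded in $H_0^1(\Omega)$. Let $z$ and $\tilde z$ be weak limits along two null sequences. Monotonicity gives $z\ge q_t$ for all $t>0$, hence $z\ge\tilde z$, and $z=\tilde z$ by symmetry. This proves the first claim.

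Finally, by (2.2) the $H_0^1$-distance between $q_{\rho_k}$ and the quotient in (2.1) is at most $\nu^{-1}\|h_k-h\|_{H^{-1}}$. This tends to zero by compactness. □

### 2.1. The first order system

Fix $u^*\in L^2(\Omega)$ and put $y^*=y(u^*)$, $\lambda^*=\lambda(u^*)$. We consider $p^*\in H_0^1(\Omega)$ and $\mu^*\in H^{-1}(\Omega)$ such that

$$A^*p^*+\mu^*+g'(y^*)=0,\qquad j'(u^*)=p^*,\tag{2.3}$$

$$\langle\lambda^*,p^*\rangle=0,\qquad\langle\mu^*,y^*-\psi\rangle=0,\tag{2.4}$$

$$p^*\ge0\ \text{ on }\{y^*=\psi\},\qquad \operatorname*{ess\,inf}_\Omega p^*>-\infty.\tag{2.5}$$

Every solution of the optimality system of [7], Theorem 2.7, has these properties. That system is posed with $p^*\in H_0^1(\Omega)\cap L^\infty(\Omega)$, and it contains the first equation of (2.4) in the pointwise form $\lambda^*p^*=0$. Its remaining conditions will not be needed.

### 2.2. Sufficient optimality condition

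The next hypothesis is Assumption 1 of [7].

**Assumption 1.**

(i) *For some $\gamma>0$, $j''(u^*)(h,h)\ge\gamma\|h\|_{L^2}^2$ for all $h\in L^2(\Omega)$.*

(ii) *If $h\in L^2(\Omega)\setminus\{0\}$ and $z=y'(u^*;h)$ satisfy $g'(y^*)z+j'(u^*)h=0$, then*
$$g''(y^*)(z,z)+j''(u^*)(h,h)>0.$$

(iii) *For some $\tau>0$, $p^*\ge0$ on $\{\psi-\tau<y^*<\psi\}$.*

(iv) *$\mu^*\ge0$, that is, $\langle\mu^*,\phi\rangle\ge0$ for all nonnegative $\phi\in H_0^1(\Omega)$.*

**Theorem 2.2.** *Let the standing assumptions hold, and let $(y^*,u^*,\lambda^*,p^*,\mu^*)$ satisfy (2.3)–(2.5) and Assumption 1. Then there are $\alpha,r>0$ such that*

$$J(y(u),u)\ge J(y^*,u^*)+\alpha\|u-u^*\|_{L^2}^2\quad\text{whenever }\|u-u^*\|_{L^2}<r.\tag{2.6}$$

*In particular, $(y^*,u^*)$ is a strict local solution of* (P).

**Remark 2.3.** In [7], $y'(u^*;h)$ is the strong limit of the difference quotients. A strong limit is also the weak limit, so Assumption 1 (ii) has the same meaning here as there. Theorem 2.2 therefore contains [7], Theorem 2.12, in full.

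We first treat the linear and the quadratic part of the increment of $J$ separately. The truncation in the next lemma is Stampacchia's, which also appears in [7], Lemma 2.2. Here it is used at one fixed level, with no iteration. Other lower bounds for the linear part by quadratic terms are given in the proofs of [1], Theorem 3.2, and [3], Theorem 3.3.

**Lemma 2.4.** *Let (2.3)–(2.5) and Assumption 1 (iii), (iv) hold. Set $\delta=\tau/2$ and choose $\varepsilon>0$ with $\varepsilon p^*\ge-\delta$. Then for every $u\in L^2(\Omega)$, with $w=y(u)-y^*$,*

$$g'(y^*)w+j'(u^*)(u-u^*)\ \ge\ -\frac1\varepsilon\big(u-u^*,(w-\delta)^+\big).\tag{2.7}$$

*Proof.* Write $y=y(u)$, $\lambda=\lambda(u)$ and $v=(w-\delta)^+$, and note that $\lambda-\lambda^*=u-u^*-Aw$. From (2.3), (2.4) and $\mu^*\ge0$ we obtain

$$\begin{aligned}g'(y^*)w+j'(u^*)(u-u^*)&=\langle\lambda-\lambda^*,p^*\rangle-\langle\mu^*,w\rangle\\&=\langle\lambda,p^*\rangle+\langle\mu^*,\psi-y\rangle\ \ge\ \langle\lambda,p^*\rangle.\end{aligned}\tag{2.8}$$

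The function
$$\phi=y-v-\varepsilon p^*=\min(y,y^*+\delta)-\varepsilon p^*$$
belongs to $K$. Indeed, where $p^*\ge0$ we have $\phi\le y\le\psi$. Where $p^*<0$, (2.5) and Assumption 1 (iii) give $y^*\le\psi-\tau$, so that $\phi\le y^*+2\delta\le\psi$. Hence (1.1) yields $\langle\lambda,v+\varepsilon p^*\rangle\ge0$.

Moreover $y^*+v\le\max(y^*,y)\le\psi$, so (1.1) at $u^*$ yields $\langle\lambda^*,v\rangle\le0$. These two inequalities and (1.2) give
$$\varepsilon\langle\lambda,p^*\rangle\ \ge\ -\langle\lambda-\lambda^*,v\rangle\ =\ a(w,v)-(u-u^*,v)\ \ge\ -(u-u^*,v).$$
Together with (2.8), this is (2.7). □

The second lemma is a variant of the classical fact that the derivative of a completely continuous map is compact.

**Lemma 2.5.** *If $z_k\rightharpoonup z$ in $H_0^1(\Omega)$, then $g''(y^*)(z_k,z_k)\to g''(y^*)(z,z)$.*

*Proof.* For $t>0$ the functional
$$v\mapsto 2t^{-2}\big(g(y^*+tv)-g(y^*)-t\,g'(y^*)v\big)$$
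is continuous on $L^2(\Omega)$, hence weakly sequentially continuous on $H_0^1(\Omega)$. By Taylor's theorem it converges to $g''(y^*)(v,v)$ as $t\searrow0$, uniformly on bounded subsets of $H_0^1(\Omega)$. Since weakly convergent sequences are bounded, the limit is weakly sequentially continuous too. □

*Proof of Theorem 2.2.* If (2.6) fails for all $\alpha,r>0$, there are $u_k\to u^*$ in $L^2(\Omega)$, $u_k\ne u^*$, with

$$J(y(u_k),u_k)-J(y^*,u^*)<\tfrac1k\|u_k-u^*\|_{L^2}^2.\tag{2.9}$$

By Assumption 1 (i) we can write $u_k=u^*+\rho_kh_k$ with
$$0<\rho_k\to0,\qquad j''(u^*)(h_k,h_k)=1,\qquad\|h_k\|_{L^2}^2\le1/\gamma.$$
Along a subsequence, $h_k\rightharpoonup h$ in $L^2(\Omega)$. A continuous nonnegative quadratic form is weakly lower semicontinuous, so $j''(u^*)(h,h)\le1$. By Lemma 2.1,
$$z_k:=\frac{y(u_k)-y^*}{\rho_k}\rightharpoonup z:=y'(u^*;h)\quad\text{in }H_0^1(\Omega),$$
and therefore $z_k\to z$ in $L^2(\Omega)$.

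Put $\ell_k=g'(y^*)z_k+j'(u^*)h_k$. We bound $\rho_k\ell_k$ from below by Lemma 2.4, and from above by Taylor expansion of $J$ in (2.9). After division by $\rho_k^2$,

$$-\frac1\varepsilon\big(h_k,(z_k-\delta/\rho_k)^+\big)\ \le\ \frac{\ell_k}{\rho_k}\ \le\ -\frac12\big(g''(y^*)(z_k,z_k)+1\big)+o(1).\tag{2.10}$$

The left-hand side tends to zero, because
$$0\le(z_k-\delta/\rho_k)^+\le|z_k-z|+(z-\delta/\rho_k)^+\to0\quad\text{in }L^2(\Omega),$$
where dominated convergence applies to the last term. By Lemma 2.5 the right-hand side tends to $-\frac12(g''(y^*)(z,z)+1)$. Thus $\ell_k/\rho_k$ is bounded, so that $\ell_k\to0$, and we arrive at
$$g'(y^*)z+j'(u^*)h=0,\qquad g''(y^*)(z,z)\le-1.$$
In particular $z\neq0$. Since $y'(u^*;0)=0$, also $h\ne0$. But
$$g''(y^*)(z,z)+j''(u^*)(h,h)\le-1+1=0,$$
which contradicts Assumption 1 (ii). □

We close with two comments, neither of which is needed for the proof.

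**Remark 2.6.**

(i) Normalizing with $j''(u^*)$ avoids the separate treatment of the case $h=0$ in [7]. For a quadratic control cost the same shortcut occurs in [3]. Moreover, (2.10) shows directly that $h$ is critical, so the appeal to B-stationarity in [7] is not required.

(ii) Under the standing assumptions of [7], the lower bound in (2.5) follows from the other hypotheses. Nothing is lost, therefore, if the system of [7] is read with $p^*\in H_0^1(\Omega)$ only.

To see this, let $q\in H_0^1(\Omega)$ solve $A^*q=|g'(y^*)|$. Then $q\ge0$ by the weak maximum principle. In the setting of [7], where $n\le3$, linear elliptic regularity gives $q\in H^2(\Omega)\subset L^\infty(\Omega)$. The function $e=(-p^*-q)^+$ vanishes on $\{y^*>\psi-\tau\}$, so
$$0\le\min(e,m)\le\tfrac m\tau(\psi-y^*)\quad\text{for all }m>0.$$
By (2.4) and $\mu^*\ge0$ this gives $\langle\mu^*,\min(e,m)\rangle=0$, and $\langle\mu^*,e\rangle=0$ on letting $m\to\infty$. Consequently
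$$a(e,e)=a(e,-p^*-q)=\big(g'(y^*)-|g'(y^*)|,e\big)\le0.$$
Hence $e=0$, that is, $p^*\ge-q\ge-\|q\|_{L^\infty}$.
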